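# Constructing Nearly Bellman Complete Representations of Optimal Dimension for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear representations for policy evaluation. Guarantees for temporal difference (TD) methods commonly assume Bellman completeness. This property is hard to obtain by enlarging a representation, because each feature added to absorb a backup creates a new backup. We determine how many features are needed. In every finite MDP, any $k$ features extend to $O(\frac{k}{\varepsilon}\log\frac{C}{1-\gamma})$ features whose span captures all but an $\varepsilon$ fraction of the squared norm of $f-\gamma Pf$, for every $f$ in that span. Here $C$ is a concentrability coefficient, equal to one on-policy, and the number of states does not otherwise enter. A second extension of the same size makes the squared error of TD at most $1+\varepsilon$ times that of the best approximation in the span, for all rewards at once. Both are computed by a polynomial-time pruning algorithm. We prove matching on-policy lower bounds, on an instance where Krylov features give no improvement in completeness over the worst case. We also show that the guarantee cannot be extended to all infinite state spaces, to well-conditioned bounded features, or to several policies simultaneously.

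## 1 Introduction

TD methods with linear function approximation are a basic tool of reinforcement learning. Unlike regression, they may return a function far worse than the best one in the span of the features. The ratio of the two errors can reach $(1-\gamma^2)^{-1/2}$ on-policy (Tsitsiklis & Van Roy, 1997; 1999), and it is unbounded off-policy (Kolter, 2011). For fixed features, such factors are unavoidable for any estimator in several regimes (Mou et al., 2020; Amortila et al., 2023). Much of the theory therefore assumes *Bellman completeness*, meaning that the span is nearly closed under the Bellman operator (Munos & Szepesvári, 2008; Chen & Jiang, 2019).

A natural response is to improve the representation. Realizability can be repaired with one extra feature, the value function itself. Completeness, however, is not monotone, and a larger class may violate it more severely (Zanette, 2023). The smallest exactly closed space containing a given function is generically the space of all functions. The usual approximate construction appends successive backups, and Ghosh & Bellemare (2020) point out that it may need prohibitively many of them. This leaves a basic question unanswered: *can a given representation be made nearly complete with a number of features that does not grow with the number of states, and if so, with how many?*

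In this paper, we answer this question for the evaluation of a fixed policy. We measure incompleteness by a factor $\alpha\ge1$, the secant of the largest angle between the span $V$ and $(I-\gamma P)V$. In the on-policy case with $\gamma\geq1/2$, the worst-case dimension needed to extend $k$ features to a representation with $\alpha^2\le1+\varepsilon$ is
$$\Theta\Big(\frac k\varepsilon\log\frac1{1-\gamma}\Big),\qquad 0<\varepsilon\le1 .$$
The same dimension is necessary and sufficient to bring the squared approximation ratio of TD down to $1+\varepsilon$. Off-policy, distribution shift enters our upper bound only through a logarithm. To our knowledge, no bound better than the number of states was previously known for either task on general chains.

Our algorithm starts from a large space and deletes directions. We prove that a cheap direction always exists, even when the transition operator is far from normal, and we use a determinant potential to keep the errors from aligning. The added features depend on the dynamics but not on the reward. Computing them requires a model, or enough transitions to estimate the dynamics on the large space. Our results thus describe which representations exist and how to find them. They do not circumvent statistical lower bounds.

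### 1.1 Related Work

**Constructing representations:** Parr et al. (2008) relate the error of TD to the failure of the span to be invariant. Krylov bases and Bellman error basis functions (Petrik, 2007; Parr et al., 2007) add backups one at a time. Ghosh & Bellemare (2020) analyze Schur and Krylov bases and define $\epsilon$-invariance, without bounding the dimension at which it is attained. Chang et al. (2022) learn a complete representation from a class assumed to contain one. Corollary 4.4 uses their notion of approximate completeness on a ball, and their argument for deducing it from a matrix residual.

**Error bounds for a given representation:** Yu & Bertsekas (2010), Scherrer (2010), Mou et al. (2020) and Amortila et al. (2023) characterize the approximation ratio of TD. Zanette (2023) introduces the incompleteness factor $\beta$ and proves off-policy guarantees that scale with $1/(1-\beta)$. These works take the features as given, whereas we minimize these quantities over extensions.

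**Almost invariant subspaces:** In Koopman operator learning, the sine of the largest angle between a subspace and its image is called invariance proximity (Haseli & Cortés, 2023). Shah & Cortés (2026) and Conradie et al. (2026) refine dictionaries by discarding poorly invariant directions. Our pruning must retain prescribed features while reaching a prescribed dimension. For a normal operator, an almost invariant extension is obtained by cutting the features into spectral pieces. For general operators, the relevant qualitative theory is quasitriangularity (Halmos, 1968; Apostol et al., 1973), and Corollary 4.4 is a sharp quantitative counterpart for matrices.

**Techniques:** Deleting a nearly uncontrollable mode is a classical operation in control (Eising, 1984). Our moving barrier follows Batson et al. (2012). Lemma 4.1 studies the singular values of a shifted matrix, as in the Hermitization method of Girko (1984).

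## 2 Preliminaries

We fix an MDP with discount $\gamma\in(0,1)$ and a target policy. Let $\mathcal X$ be the set of state-action pairs, or the set of states if state values are to be estimated. The policy induces a Markov operator $(Pf)(x)=\mathbb E[f(x')\mid x]$. Unless stated otherwise, $\mathcal X$ is finite and the data distribution $\nu$ has full support. Norms, projections and adjoints of functions and operators are taken in $L_2(\nu)$. For a reward $r$, write
$$B=I-\gamma P,\qquad Q^r=B^{-1}r,\qquad \mathcal T_rf=r+\gamma Pf .$$

The concentrability coefficient is $C=\sup_{t\ge0}\max_x(\nu P^t)(x)/\nu(x)$. It is at most $1/\min_x\nu(x)$, and it equals one *on-policy*, that is, when $\nu P=\nu$. Jensen's inequality gives $\|P^t\|\le\sqrt C$, and hence
$$\|B\|\,\|B^{-1}\|\le \frac{2C}{1-\gamma}.\tag{1}$$

We identify a representation with its span $V$. An orthonormal basis of $V$ is a feature map with identity covariance. The *TD solution* $f^r_V\in V$ solves $f=\Pi_V\mathcal T_rf$, and is the population limit of least squares TD.

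**Notation.** $\Pi_V$ is the orthogonal projection onto $V$. The compression of an operator $S$ is $S_V=\Pi_VS|_V$. We write $\operatorname{cond}(S)=\|S\|\|S^{-1}\|$, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

## 3 Approximate Bellman Completeness

Before describing the construction, we fix the quantities that it controls.

**Definition 3.1.** For an operator $K$ that is injective on a finite-dimensional space $V\neq\{0\}$, let
$$\alpha_K(V)=\sup_{f\in V\setminus\{0\}}\frac{\|Kf\|}{\|\Pi_VKf\|},\qquad \beta_K(V)=\sup_{f\in V\setminus\{0\}}\frac{\|(I-\Pi_V)Kf\|}{\|Kf\|}.$$
These are the secant and the sine of the largest principal angle between $V$ and $KV$, so $\beta_K^2=1-\alpha_K^{-2}$. We also define the absolute error $\iota(V)=\|(I-\Pi_V)P\Pi_V\|$.

The following proposition collects known interpretations of these quantities (Scherrer, 2010; Yu & Bertsekas, 2010; Zanette, 2023). A proof is in Appendix B.

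**Proposition 3.2.** *For every subspace $V\ne\{0\}$ and every reward $r$:*

1. *If $Q^r\in V$, the incompleteness factor $\sup_{f\in V,\,f\ne Q^r}\operatorname{dist}(\mathcal T_rf,V)/\|f-\mathcal T_rf\|$ equals $\beta_B(V)$.*
2. *If $\alpha_B(V)<\infty$, then $f_V^r$ exists, is unique, and satisfies $\|f^r_V-\mathcal T_rf^r_V\|\le\alpha_B(V)\min_{f\in V}\|f-\mathcal T_rf\|$.*
3. *If $\alpha_{B^*}(V)<\infty$, then $f_V^r$ exists, is unique, and satisfies $\|f^r_V-Q^r\|\le\alpha_{B^*}(V)\min_{f\in V}\|f-Q^r\|$.*

*In parts 2 and 3, a factor larger than one is attained by some reward with nonzero error.*

**Remark 3.3.** On-policy, $\operatorname{dist}(f,BV)\le\|f-Bf\|\le\gamma\|f\|$ for $f\in V$, and likewise for $B^*$. So both factors are at most $(1-\gamma^2)^{-1/2}$ for every $V$.

## 4 Completing a Representation

By Proposition 3.2, both of our tasks are instances of one problem. We are given an invertible operator $K$ and a $k$-dimensional space $V_0$, and we seek a small $V\supseteq V_0$ with $\alpha_K(V)$ close to one.

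### 4.1 Algorithm

The whole space has $\alpha_K=1$, so we start there. Suppose the current space $V$ has dimension $n$, and identify it with $\mathbb R^n$ through an orthonormal basis. Let $M=K_V$ and $A=(M^{-1})^\top$.

**Deleting a direction.** Suppose we delete a unit vector $v\perp V_0$. For a surviving $f\perp v$, the component of $Kf$ that is newly lost is $v^\top Mf$. For every scalar $\lambda$,
$$v^\top Mf=w^\top Mf,\qquad w=(I-\lambda A)v,\tag{2}$$
because $(Av)^\top Mf=v^\top f=0$. Deletion is therefore cheap when $v$ is an approximate eigenvector of $A$.

**Spreading the errors.** The number of deletions is unbounded, so small residuals $w$ are not enough. They must also avoid directions in which error has already accumulated. We record that error in the positive semidefinite matrix $T$ defined by
$$(Mf)^\top T(Mf)=\|(I-\Pi_V)Kf\|^2\qquad(f\in V).\tag{3}$$
Then $\alpha_K(V)^2=1+\|T\|$. We keep $T$ below a barrier $c/n$, and measure residuals relative to the slack $G=I-(n/c)T$. The next lemma, which is our main technical step, supplies many approximate eigenvectors in any such metric.

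**Lemma 4.1.** *Let $A\in\mathbb C^{n\times n}$ be invertible, and let $\ell\ge\log(4\operatorname{cond}(A))$, $0\prec G\preceq I$, $\sigma\in(0,1/2]$ and $m\ge1$. Put*
$$F(\lambda)=G^{-1/2}(I-\lambda A),\qquad \Omega=\Big\{\lambda\in\mathbb C:\ \frac1{2\|A\|}\le|\lambda|\le2\|A^{-1}\|\Big\}.$$
*If $F(\lambda)$ has at most $m$ singular values smaller than $\sigma$ for every $\lambda\in\Omega$, then*
$$\operatorname{Tr}G^{1/2}\le\frac{2\sqrt{m\ell n}}{\sigma}.$$

The proof is in Appendix A. Approximate eigenvectors may be complex, so each round deletes a real plane.

> **Algorithm 1: Bellman Completion by Pruning (BCP)**
>
> **Input:** operator $K$, bound $\kappa\ge\operatorname{cond}(K)$, space $V_0$ of dimension $k$, tolerance $\varepsilon$.
>
> 1. Set $\ell=\log(8\kappa)$ and $c=400k\ell$. Let $V$ be the whole space.
> 2. While $n=\dim V\ge c/\varepsilon+2$:
>    - Form $M$, $A$, $T$ and $G=I-(n/c)T$. Define $F$ and $\Omega$ as in Lemma 4.1.
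>    - Take a grid of $O(n^2\ell)$ points such that each $\lambda_0\in\Omega$ has a grid point $\lambda$ with $|\lambda/\lambda_0-1|\le1/(2n)$.
>    - Choose the grid point minimizing the $(k+2)$-th smallest singular value of $F(\lambda)$.
>    - In the span of the bottom $k+2$ right singular vectors, choose a unit vector $v\perp V_0$ with $v^\top v=0$.
>    - Replace $V$ by $V\cap\{\operatorname{Re}v,\operatorname{Im}v\}^\perp$.
> 3. Return $V$.

The vector $v$ exists because orthogonality to $V_0$ leaves at least two complex dimensions, and a quadratic form on $\mathbb C^2$ has a nontrivial zero. In ambient dimension $D$, the cost is dominated by $O(D^3\ell)$ singular value decompositions of size at most $D$. We work in exact arithmetic.

### 4.2 Dimension Analysis

**Theorem 4.2.** *Let $K$ be an invertible operator on a finite-dimensional real inner product space, with $\operatorname{cond}(K)\le\kappa$. For every $V_0$ of dimension $k\ge1$ and every $\varepsilon\in(0,1]$, BCP is well defined and returns $V\supseteq V_0$ with*
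$$\alpha_K(V)^2\le1+\varepsilon,\qquad\dim V\le\frac{400\,k\log(8\kappa)}{\varepsilon}+2 .$$

*Proof Sketch.* We maintain $G\succ0$ and $\det G\ge4^{-n}$. This forces $\operatorname{Tr}G^{1/2}\ge n/2$, so Lemma 4.1 yields a residual with $w^*G^{-1}w=O(k\ell/n)$. For our choice of $c$, the deletion then costs at most a factor of two in $\det G$. Raising the barrier from $c/n$ to $c/(n-2)$ restores the invariant. At termination, $G\succ0$ gives $\|T\|\le\varepsilon$. The full proof is in Appendix C. ∎

Taking $K=B$ and $K=B^*$, and using (1) and Proposition 3.2, gives our main guarantee.

**Corollary 4.3.** *For every finite instance, every $V_0$ of dimension $k\geq1$ and every $\varepsilon\in(0,1]$, there are spaces $V,V'\supseteq V_0$, each of dimension at most $\frac{400k}{\varepsilon}\log\frac{16C}{1-\gamma}+2$, such that $\beta_B(V)^2\le\varepsilon$ and, for all rewards $r$,*
$$\|f_V^r-\mathcal T_rf_V^r\|^2\le(1+\varepsilon)\min_{f\in V}\|f-\mathcal T_rf\|^2,\qquad \|f_{V'}^r-Q^r\|^2\le(1+\varepsilon)\min_{f\in V'}\|f-Q^r\|^2 .$$

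In particular, on $V$ the TD solution nearly minimizes the mean squared Bellman error, an objective whose direct estimation requires double sampling. For the absolute error, even the logarithm disappears.

**Corollary 4.4.** *In the same setting, there is $V\supseteq V_0$ with $\iota(V)\le\varepsilon\|P\|$ and $\dim V\le12000\,k/\varepsilon^2$. If moreover $\nu$ is on-policy, $r\in V_0$ and $W\ge\|r\|/(1-\gamma)$, then any orthonormal basis $\phi$ of $V$ satisfies*
$$\max_{\|\theta\|\le W}\ \min_{\|\theta'\|\le W}\|\theta'^\top\phi-\mathcal T_r(\theta^\top\phi)\|\le\gamma W\varepsilon .$$

The last display is approximate linear Bellman completeness in the sense of Chang et al. (2022, Definition 3.1), with features normalized by their covariance rather than pointwise.

### 4.3 Learning the Completion from Transitions

Now let $\mathcal X$ be arbitrary. Let $U\supseteq V_0$ be spanned by a dictionary $\psi:\mathcal X\to\mathbb R^D$ with $\Sigma=\mathbb E_\nu\psi\psi^\top\succ0$ and $\psi(x)^\top\Sigma^{-1}\psi(x)\le R$ for all $x$. From $N$ independent reward-free transitions $(x_i,x_i')$ with $x_i\sim\nu$, form
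$$\widehat\Sigma=\frac1N\sum_i\psi(x_i)\psi(x_i)^\top,\qquad\widehat\Gamma=\frac1N\sum_i\psi(x_i)\big(\psi(x_i)-\gamma\psi(x_i')\big)^\top .$$
We run BCP on $\widehat K=\widehat\Sigma^{-1}\widehat\Gamma$, in the inner product given by $\widehat\Sigma$, with $\kappa=\operatorname{cond}(\widehat K)$ and tolerance $\varepsilon/16$.

**Theorem 4.5.** *Suppose $B_U$ is invertible. Let $s_0=\min\{1,\sigma_{\min}(B_U)\}$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. If*
$$N\ge\frac{1024R^2\big(1+\sqrt{2\log(2/\delta)}\big)^2}{\varepsilon s_0^2},$$
*then with probability at least $1-\delta$ the output satisfies $V_0\subseteq V\subseteq U$ and*
$$\alpha_B(V)^2\le(1+\varepsilon)\,\alpha_B(U)^2,\qquad\dim V\le\frac{6400\,k\log(16\operatorname{cond}(B_U))}{\varepsilon}+2 .$$

A wide, nearly complete representation can thus be compressed around any $k$ of its features with almost no loss of completeness. Corollary 4.4 and Theorem 4.5 are proved in Appendix C.

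## 5 Lower Bounds

We next show that the dependence on $k$, on $\varepsilon$ and on the horizon is optimal. Proofs are in Appendix D.

**Theorem 5.1.** *For every $k\ge1$, $n\ge2$ and $\gamma\in(0,1)$, there is an on-policy instance with $n(k+1)$ states, and $k$-dimensional spaces $V_0$ and $E$, with the following properties.*

1. *Every $V\supseteq V_0$ of dimension $d$ satisfies*
$$\alpha_B(V)^2\ge(1-o(1))\,(1-\gamma^2)^{-k/d}.$$
*The $o(1)$ term depends only on $(n,\gamma)$ and vanishes as $n\to\infty$. The same bound holds for $\alpha_{B^*}$ in the time-reversed chain.*
2. *Every $V\supseteq E$ of dimension $d$ satisfies $\iota(V)^2\ge k/d-1/n$.*

Part 2 matches Corollary 4.4. For part 1, let $d^\star(k,\gamma,\varepsilon)$ be the least $d$ such that, in every finite on-policy instance, every $k$-dimensional space has an extension of dimension at most $d$ with $\alpha_B^2\le1+\varepsilon$. Letting $n\to\infty$ and applying Theorem 4.2 gives the following.

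**Corollary 5.2.** *For $\varepsilon\in(0,1]$,*
$$\frac k\varepsilon\log\frac1{1-\gamma^2}\ \le\ d^\star(k,\gamma,\varepsilon)\ \le\ \frac{400k}\varepsilon\log\frac{16}{1-\gamma}+2 .$$
*The same bounds hold with $\alpha_{B^*}$ in place of $\alpha_B$. For $\gamma\ge1/2$, they agree up to a universal constant.*

**Comparison to Krylov features.** The space $V=V_0+PV_0+\dots+P^tV_0$ makes at most $k$ nonzero principal angles with $BV$. The proof of Theorem 5.1 bounds the *product* of the secants of all the angles from below; see (9). It follows that such a space has $\alpha_B(V)^2\ge(1-o(1))/(1-\gamma^2)$ whenever $t=o(n)$. By Remark 3.3, this is asymptotically the worst value that any representation can have. A good extension must spread the error over many angles, which is what BCP does.

Three natural strengthenings of our results are false, even on-policy.

**Proposition 5.3.**

1. *(Infinite state spaces.) There is a chain on $[0,1)$ and a bounded function $e$ such that every finite-dimensional $V\ni e$ has $\iota(V)=1$ and $\alpha_B(V)^2\ge1+\gamma^2$.*
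2. *(Bounded features.) For every $n\geq1$, there is a chain with $2(n+1)$ states and a function $e$ with the following property. If $\sup_x\|\phi(x)\|\le1$, and the span $V$ of $\phi$ contains $e$ and has $\iota(V)\le1/12$, then $\lambda_{\min}(\mathbb E_\nu\phi\phi^\top)\le2^{1-n}$.*
3. *(Several policies.) There are constants $a_0,\eta_0>0$ such that, for every $n\ge2$, some MDP with $n$ states has at most $a_0$ policies, each preserving the uniform distribution, with the following property. If a space $V$ of state features contains a nonzero mean-zero function and has $\iota(V)\le\eta_0$ for each of these policies, then $\dim V\ge(n-1)/4$.*

## 6 Conclusion

For a fixed policy in a finite MDP, every linear representation has a small, nearly Bellman complete extension, and a small extension on which TD is nearly optimal for all rewards. We gave an algorithm that finds these extensions and showed that their dimension is optimal on-policy. Two questions remain. The first is whether the lower bound of Theorem 5.1 is attained, up to a constant in the exponent, when $d$ is well below $k\log\frac1{1-\gamma}$. The second is which conditions on the dynamics allow the added features to be uniformly bounded.

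# Appendices

## A Technical Lemmas

**Lemma A.1.** *Let $V,Y$ have the same finite dimension and largest principal angle $\vartheta<\pi/2$. Every $e\perp V$ satisfies $\|e\|\le\operatorname{dist}(e,Y)/\cos\vartheta$. If $\vartheta>0$, equality holds for some $e\neq0$.*

*Proof.* For a unit $y\in Y$, we have $|\langle e,y\rangle|=|\langle e,(I-\Pi_V)y\rangle|\le\|e\|\sin\vartheta$. So $\|\Pi_Ye\|\le\|e\|\sin\vartheta$, which is the claim. For equality, take a unit $y\in Y$ at angle $\vartheta$ from $V$, and set $e=(I-\Pi_V)y$. ∎

The angle is symmetric in $V$ and $Y$, because $\Pi_V|_Y$ and $\Pi_Y|_V$ are adjoint maps.

**Proof of Lemma 4.1.** Fix $L>\sigma^{-2}$. Choose a smooth $h:\mathbb R\to[0,1]$ that vanishes on a neighborhood of $(-\infty,0]$, equals one on $[\sigma^2,\infty)$, and satisfies $0\le h'\le L$. Then $g(t)=h(t)/t$ is smooth. Define the regularized inverse
$$Z=g(F^*F)F^* .$$
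Write $\lambda=e^{x+i\theta}$, so that $\Omega$ becomes a cylinder of area at most $2\pi\ell$. Let $\bar\partial=(\partial_x+i\partial_\theta)/2$ and $H=-\lambda G^{-1/2}A$. Then $\bar\partial F=\bar\partial H=0$ and $\bar\partial F^*=H^*$. Put $\Delta=\bar\partial Z$.

*A pointwise bound.* At a given point, let $F=\sum_is_iu_iv_i^*$ be a singular value decomposition, and let $t_i=s_i^2$. Let $h_{ij}=(h(t_i)-h(t_j))/(t_i-t_j)$, read as $h'(t_i)$ when $t_i=t_j$. We claim that
$$v_i^*\Delta u_j=h_{ij}\,v_i^*H^*u_j .\tag{4}$$
If $g(t)$ is replaced by $t^p$, the product rule gives $\Delta=\sum_{a=0}^p(F^*F)^aH^*(FF^*)^{p-a}$. This is (4) for $h(t)=t^{p+1}$, so (4) holds for all polynomials $g$.

By the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3), a $C^1$ function $g$ induces a $C^1$ map on Hermitian matrices. In an eigenbasis, its derivative is entrywise multiplication by the divided differences of $g$. Hence both sides of (4) converge when $g$ is approximated by polynomials in $C^1$ on a compact interval with all $t_i$ in its interior. This proves (4).

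We have $0\le h_{ij}\le L$, and $h_{ij}=0$ unless $s_i<\sigma$ or $s_j<\sigma$. The matrix in (4) is therefore supported on the union of at most $m$ rows and $m$ columns, so $\operatorname{rank}\Delta\le2m$. Moreover,
$$\operatorname{Tr}(H\Delta)=\sum_{i,j}h_{ij}|u_j^*Hv_i|^2\ge\|\Delta\|_F^2/L .$$
Combining these facts,
$$|\operatorname{Tr}\Delta|^2\le2m\|\Delta\|_F^2\le2mL\operatorname{Tr}(H\Delta).\tag{5}$$

*Two integrals.* For a $C^1$ function $Y$ on the cylinder, $\iint\bar\partial Y\,dx\,d\theta$ equals $\pi$ times the mean of $Y$ on the outer circle, minus $\pi$ times its mean on the inner circle.

On both circles $\sigma_{\min}(I-\lambda A)\ge1/2$. Since $G^{-1/2}\succeq I$, we get $\sigma_{\min}(F)\ge\sigma$ there. Thus, on the boundary,
$$Z=F^{-1}=(I-\lambda A)^{-1}G^{1/2},\qquad\operatorname{Tr}(HZ)=n-\operatorname{Tr}(I-\lambda A)^{-1}.$$
By the Neumann series, $(I-\lambda A)^{-1}$ has mean $I$ on the inner circle and mean $0$ on the outer circle. Since $\bar\partial\operatorname{Tr}(HZ)=\operatorname{Tr}(H\Delta)$, we obtain
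$$\iint\operatorname{Tr}\Delta=-\pi\operatorname{Tr}G^{1/2},\qquad\iint\operatorname{Tr}(H\Delta)=\pi n .$$
Cauchy–Schwarz and (5) now give $\pi^2(\operatorname{Tr}G^{1/2})^2\le2\pi\ell\cdot2mL\cdot\pi n$. Letting $L\downarrow\sigma^{-2}$ completes the proof. ∎

## B Proofs for Approximate Completeness

**Proof of Proposition 3.2.** For part 1, note that $\mathcal T_rf-f=B(Q^r-f)$ and $\operatorname{dist}(\mathcal T_rf,V)=\operatorname{dist}(\mathcal T_rf-f,V)$. As $f$ ranges over $V$, so does $Q^r-f$.

The TD equation reads $B_Vf=\Pi_Vr$. Since $(B^*)_V=(B_V)^*$, finiteness of either factor makes $B_V$ invertible.

For part 2, the residual $e=r-Bf_V^r$ is orthogonal to $V$, and $\min_{f\in V}\|r-Bf\|=\operatorname{dist}(e,BV)$. Apply Lemma A.1 to the pair $(V,BV)$.

For part 3, the error $e=Q^r-f_V^r$ satisfies $Be\perp V$, so $e\perp B^*V$. Also $\operatorname{dist}(Q^r,V)=\operatorname{dist}(e,V)$. Apply Lemma A.1 to the pair $(B^*V,V)$.

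For attainment, take the extremal $e$ of the lemma, with $r=e$ in part 2 and $r=Be$ in part 3. In both cases $f_V^r=0$. ∎

## C Proofs for the Completion Algorithm

### C.1 Proof of Theorem 4.2

We show by induction that the current space $V\supseteq V_0$, of dimension $n$, satisfies
$$M\text{ is invertible},\qquad G\succeq I/n,\qquad\det G\ge4^{-n}.\tag{6}$$
Initially $M=K$ and $T=0$, so (6) holds. Assume (6) at the start of a round, and put
$$u=c/n\le1,\qquad s=\sqrt{(k+1)\ell/n}.$$
Then $s^2\le u/200$. Also $s\ge2/\sqrt n$, because $(k+1)\ell\ge2\log8>4$.

**The residual is small.** Since $T=u(I-G)\preceq I$, equation (3) gives $\|Mf\|\le\|Kf\|\le\sqrt2\|Mf\|$ on $V$. Hence $\operatorname{cond}(A)=\operatorname{cond}(M)\le\sqrt2\kappa$, and $\ell\ge\log(4\operatorname{cond}(A))$. By the AM–GM inequality,
$$\operatorname{Tr}G^{1/2}\ge n(\det G)^{1/(2n)}\ge n/2 .$$
Take $m=k+1$ and $\sigma=4.5s\le1/2$. Then $2\sqrt{m\ell n}/\sigma=4n/9<n/2$. By Lemma 4.1, there are $\lambda_0\in\Omega$ and a subspace of dimension $k+2$ on which $F(\lambda_0)$ has norm at most $\sigma$.

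Let $z\lambda_0$ be a grid point with $|z-1|\le1/(2n)$. We have $F(z\lambda_0)=zF(\lambda_0)+(1-z)G^{-1/2}$. On the same subspace, its norm is at most
$$\sigma+\frac{\sigma+\sqrt n}{2n}\le\sigma+\frac1{\sqrt n}\le5s .$$
So the pair $(\lambda,v)$ chosen by BCP has a residual $w=(I-\lambda A)v$ with
$$w^*G^{-1}w=\|F(\lambda)v\|^2\le25s^2\le u/8 .$$

**The determinant drops by at most half.** Let $S=ww^*+\bar ww^\top$. This matrix is real and positive semidefinite, and $y^\top Sy=2|w^\top y|^2$ for real $y$. Define $G_1=G-(1+1/u)S$. We have
$$(1+1/u)\operatorname{Tr}(G^{-1}S)=2(1+1/u)\,w^*G^{-1}w\le(u+1)/4\le1/2 .$$
For $X\succeq0$ with $\operatorname{Tr}X\le1$, we have $\det(I-X)\ge1-\operatorname{Tr}X$. Therefore
$$0\prec G_1\preceq I,\qquad\det G_1\ge\tfrac12\det G .\tag{7}$$

**Passing to the smaller space.** Let $V'$ be the new space and $M'=K_{V'}$. Since $\|v\|=1$ and $v^\top v=0$, the vectors $\sqrt2\operatorname{Re}v$ and $\sqrt2\operatorname{Im}v$ are orthonormal. They are orthogonal to $V_0$, so $V'\supseteq V_0$ and $\dim V'=n-2$.

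For $f\in V'$, put $y=Mf$ and $y'=\Pi_{V'}y=M'f$. By (2),
$$\|y\|^2-\|y'\|^2=2|v^\top y|^2=y^\top Sy .$$
By (3), $y^\top Gy=(1+1/u)\|y\|^2-\|Kf\|^2/u$. It follows that
$$y^\top G_1y=(1+1/u)\|y'\|^2-\|Kf\|^2/u .\tag{8}$$
The left side is positive for $f\ne0$, so $M'$ is invertible.

Let $T'$ be the matrix (3) for $V'$, and let $G_2=I-T'/u$. The right side of (8) equals $y'^\top G_2y'$. Let $J:MV'\to V'$ be the bijective contraction $y\mapsto\Pi_{V'}y$. Then (8) says that $J^*G_2J=(G_1)_{MV'}$. Hence $G_2\succ0$, and
$$\det G_2\ge\det\big((G_1)_{MV'}\big)\ge\det G_1\ge\frac{4^{-(n-2)}}{32}.$$
The first inequality uses $|\det J|\le1$. The second uses Cauchy interlacing and $0\prec G_1\preceq I$. The third uses (6) and (7).

**Moving the barrier.** The new slack matrix is
$$G'=I-\frac{n-2}cT'=\Big(1-\frac2n\Big)G_2+\frac2nI .$$
Since $n\ge4$, we get $G'\succeq I/(n-2)$. Minkowski's determinant inequality and $e^{-t}\ge1-t$ give
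$$(\det G')^{\frac1{n-2}}\ge\frac{n-2}{4n}\,32^{-\frac1{n-2}}+\frac2n\ge\frac14+\frac{6-\log32}{4n}\ge\frac14 .$$
So (6) holds for $V'$.

**Termination.** The output has dimension $n<c/\varepsilon+2$. If no round was executed, then $T=0$. Otherwise $n\ge c/\varepsilon$, and $G\succ0$ gives $\|T\|\le c/n\le\varepsilon$. In both cases $\alpha_K(V)^2=1+\|T\|\le1+\varepsilon$. ∎

### C.2 Proof of Corollary 4.4

The singular values of $K=P+2\|P\|I$ lie in $[\|P\|,3\|P\|]$. Apply Theorem 4.2 with $\kappa=3$ and tolerance $\varepsilon^2/9$. This gives $\beta_K(V)\le\varepsilon/3$ and
$$\dim V\le3600k\log(24)/\varepsilon^2+2\le12000k/\varepsilon^2 .$$
For $f\in V$, we have $\|(I-\Pi_V)Pf\|=\|(I-\Pi_V)Kf\|\le\varepsilon\|P\|\|f\|$.

For the second claim we argue as in Chang et al. (2022, Appendix D). On-policy, $\|P\|=1$. If $f\in V$ has norm at most $W$, then $\|\Pi_V\mathcal T_rf\|\le\|r\|+\gamma W\le W$. Since $r\in V$, this projection is within $\gamma W\varepsilon$ of $\mathcal T_rf$. ∎

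### C.3 Proof of Theorem 4.5

The procedure does not depend on the basis of $U$, so we may assume $\Sigma=I$. Then $K=\mathbb E\widehat\Gamma$ is the matrix of $B_U$.

The summands of $\widehat\Sigma$ and $\widehat\Gamma$ have Frobenius norm at most $2R$. Each average therefore has expected Frobenius error at most $2R/\sqrt N$. By McDiarmid's inequality, with probability at least $1-\delta$, both errors are at most
$$\frac{2R\big(1+\sqrt{2\log(2/\delta)}\big)}{\sqrt N}\le\eta s_0,\qquad\eta=\frac{\sqrt\varepsilon}{16}.$$
On this event, for all $\theta$,
$$\|(\widehat K-K)\theta\|=\big\|\widehat\Sigma^{-1}\big[(\widehat\Gamma-K)\theta+(I-\widehat\Sigma)K\theta\big]\big\|\le\frac{2\eta}{1-\eta}\|K\theta\|\le3\eta\|K\theta\| .$$

Passing between the Euclidean norm and the $\widehat\Sigma$-norm changes a ratio of two lengths by a factor of at most $\rho=\sqrt{(1+\eta)/(1-\eta)}\le1.07$. So the condition number passed to BCP is at most $\rho^2\frac{1+3\eta}{1-3\eta}\operatorname{cond}(K)\le2\operatorname{cond}(K)$. Theorem 4.2 gives the dimension bound, and also $\beta_{\widehat K}(V)\le\sqrt\varepsilon/4$ in the $\widehat\Sigma$-norm. By the triangle inequality,
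$$\beta_K(V)\le3\eta+(1+3\eta)\rho\sqrt\varepsilon/4\le\sqrt{\varepsilon/2}.$$
Thus $\alpha_K(V)^2\le1/(1-\varepsilon/2)\le1+\varepsilon$. Finally, for $f\in V$,
$$\|Bf\|\le\alpha_B(U)\|Kf\|\le\alpha_B(U)\,\alpha_K(V)\,\|\Pi_VBf\| .\qquad∎$$

## D Proofs for the Lower Bounds

### D.1 Proof of Theorem 5.1

**The chain.** The states are pairs $(j,b)\in\mathbb Z_n\times\{0,\dots,k\}$. For $0\le j<n$, let $\omega_j=\sqrt{1-(j+1)/n}$. From level $j+1$ (mod $n$) the chain moves to level $j$. It keeps $b$ with probability $\omega_j$, and otherwise redraws $b$ uniformly. The uniform distribution $\nu$ is stationary.

Let $\chi_1,\dots,\chi_k$ be orthonormal mean-zero functions of $b$, and set $e_{j,i}(j',b)=\sqrt n\,\mathbf 1\{j'=j\}\chi_i(b)$. These functions are orthonormal and satisfy $Pe_{j,i}=\omega_je_{j+1,i}$, where $\omega_{n-1}=0$. Their orthogonal complement consists of the functions of $j$ alone, on which $P$ acts as a permutation.

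So $P^*P-PP^*$ vanishes on that complement. It has eigenvalue $1-1/n$ on each $e_{0,i}$, and eigenvalue $-1/n$ on each $e_{j,i}$ with $j\ge1$. With $E=\operatorname{span}\{e_{0,i}\}_{i\le k}$,
$$P^*P-PP^*\succeq\Pi_E-I/n .$$

**Part 2.** For $V\supseteq E$, take the trace against $\Pi_V$ and use $\|P^*\Pi_V\|_F\ge\|\Pi_VP\Pi_V\|_F$. This gives
$$k-d/n\le\|P\Pi_V\|_F^2-\|P^*\Pi_V\|_F^2\le\|(I-\Pi_V)P\Pi_V\|_F^2\le d\,\iota(V)^2 .$$

**Part 1.** We have $B^*B-BB^*=\gamma^2(P^*P-PP^*)$ and $B^*B\succeq(1-\gamma)^2I$. Hence, with $\eta=1/(n(1-\gamma)^2)$,
$$(1+\eta)B^*B\succeq BB^*+\gamma^2\Pi_E .$$
For every unit $e\in E$, the terms of $B^{-1}e=\sum_j\gamma^jP^je$ are orthogonal. Therefore
$$\|B^{-1}e\|^2=\tau_n:=\sum_{j<n}\gamma^{2j}\prod_{l<j}\omega_l^2 .$$
Here $\tau_n\le1/(1-\gamma^2)$, and $\tau_n\to1/(1-\gamma^2)$ by dominated convergence.

Set $V_0=(BB^*)^{-1}E$. For $f=(BB^*)^{-1}e$ with $e\in E$ of unit norm, we have $\langle f,BB^*f\rangle=\langle f,e\rangle=\tau_n$. So $\|\Pi_Ef\|^2\ge\tau_n\langle f,BB^*f\rangle$ on all of $V_0$.

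Now let $V\supseteq V_0$. The generalized eigenvalues of $(\Pi_E)_V$ relative to $(BB^*)_V$ are nonnegative, and by Courant–Fischer at least $k$ of them are at least $\tau_n$. Using also $(BB^*)_V\succeq B_V(B_V)^*$,
$$(1+\eta)^d\det(B^*B)_V\ge(1+\gamma^2\tau_n)^k\det(BB^*)_V\ge(1+\gamma^2\tau_n)^k(\det B_V)^2 .$$
Let $\vartheta_1,\dots,\vartheta_d$ be the principal angles between $V$ and $BV$. Then $(\det B_V)^2=\det(B^*B)_V\prod_i\cos^2\vartheta_i$, so
$$\prod_{i=1}^d\sec^2\vartheta_i\ge(1+\gamma^2\tau_n)^k(1+\eta)^{-d}.\tag{9}$$
Each factor on the left is at most $\alpha_B(V)^2$. Since $k/d\le1$ and $(1-\gamma^2)(1+\gamma^2\tau_n)\le1$, we conclude that
$$\alpha_B(V)^2\ge\frac{(1-\gamma^2)(1+\gamma^2\tau_n)}{1+\eta}\,(1-\gamma^2)^{-k/d}.$$
The prefactor tends to one as $n\to\infty$. The reversed chain has operator $P^*$, and $(I-\gamma P^*)^*=B$, which gives the remaining claim. ∎

### D.2 Proof of Proposition 5.3

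Parts 1 and 2 use an observation that goes back to Halmos (1968). Suppose a finite-dimensional $V$ contains a nonzero $e$ orthogonal to the range of $P$. Then $P_V$ is not surjective, so some unit $f\in V$ has $\Pi_VPf=0$. For this $f$, we have $\|Pf\|\le\iota(V)$.

**Part 1.** Take the map $x\mapsto2x\bmod1$ with Lebesgue measure, and $e(x)=\cos2\pi x$. Here $P$ is an isometry, and every function in its range has period $1/2$ and is orthogonal to $e$. So $\iota(V)=1$. The same $f$ satisfies $\Pi_VBf=f$ and $\|Bf\|^2=1+\gamma^2$.

**Part 2.** The states are $(j,b)\in\{0,\dots,n\}\times\{\pm1\}$. The level moves down with probability $1/6$ if $j>0$, moves up with probability $1/12$ if $j<n$, and otherwise stays. The sign is kept on a downward move and redrawn uniformly in all other cases. The stationary distribution has a uniform sign and level probabilities $p_j\propto2^{-j}$.

The operator $P$ preserves the orthogonal decomposition into functions that are even and odd in $b$. On even functions it acts as a reversible chain with holding probability at least $3/4$, so $\|Pf\|\ge\|f\|/2$. An odd function $f=b\,g(j)$ is mapped to $b\,g(j-1)\mathbf 1\{j\ge1\}/6$, whose squared norm is $\frac1{72}\sum_{j<n}p_jg(j)^2$. Thus, for every $f$,
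$$\|Pf\|^2\ge\tfrac1{72}\|f\,\mathbf 1\{j<n\}\|^2,$$
and $e=b\,\mathbf 1\{j=0\}$ is orthogonal to the range of $P$.

The observation gives a unit $f\in V$ with $\|Pf\|\le1/12$. At least half of its squared norm lies on level $n$, so $\sup f^2\ge1/(2p_n)\ge2^{n-1}$. Writing $f=\theta^\top\phi$, we get $\|\theta\|^2\ge2^{n-1}$, while $\theta^\top\mathbb E_\nu[\phi\phi^\top]\theta=1$.

**Part 3.** We use the dimension expander argument of Lubotzky & Zelmanov (2008). Kassabov (2007) gives constants $a_0,c_0>0$ and, for each $n$, at most $a_0$ generators $g_i$ of the symmetric group with the following property. In every orthogonal representation, $\max_i\|g_i\xi-\xi\|$ is at least $c_0$ times the distance from $\xi$ to the invariant vectors.

Let action $i$ apply $g_i$, let policy $i$ always play action $i$, and let $P_i$ be its permutation matrix. Set $\eta_0=c_0/3$ and $d=\dim V$. Then
$$\|P_i\Pi_VP_i^\top-\Pi_V\|_F^2=2\|(I-\Pi_V)P_i\Pi_V\|_F^2\le2\eta_0^2d .$$
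Apply Kassabov's property to the conjugation action on matrices. It shows that $\Pi_V$ is within squared Frobenius distance $d/4$ of a matrix $aI+b\mathbf 1\mathbf 1^\top$.

Let $\Pi_0$ be the compression of $\Pi_V$ to $\mathbf 1^\perp$. We have $\|\Pi_0\|_F^2\ge\dim(V\cap\mathbf 1^\perp)\ge\max\{1,d-1\}\ge d/2$, and $0\le\operatorname{Tr}\Pi_0\le d$. Therefore
$$\frac d4\ge\min_a\|\Pi_0-aI\|_F^2\ge\frac d2-\frac{d^2}{n-1},$$
which gives $d\ge(n-1)/4$. ∎
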